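\documentclass[letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Histogram Signalling for Congestion Control\\
under Arbitrary Population Renewal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A public signal can spread traffic across routes when agents read it
differently, but the mix of agents keeps changing. Mare\v{c}ek, Shorten,
and Yu [Int.\ J.\ Control 89(10), 2016] proposed broadcasting intervals,
and asked whether stability extends to histograms and to more general
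population dynamics. We answer both questions for designed histograms,
smooth costs, and non-atomic agents who each act on one quantile. The
distribution of these quantiles may change adversarially among the mixtures
of $K$ known atomless profiles. Intervals can then be arbitrarily
inefficient, already for $K=2$. In contrast, a deterministic feedback
scheme with no model of the network brings the traffic on every network to
an approximate Wardrop equilibrium and keeps it there, while displaying
values close to the realised costs. If signals need not be truthful,
$O(K\log(1/\eps))$ bins per link give normalised regret $\eps$ against the
social optimum, however many links there are. In the worst case, $\Omega(K)$
bins are necessary, and for finely adjustable monotone displays our bound is
tight up to a factor of $\log\log(1/\eps)$.
\end{abstract}

\section{Introduction}

Operators of shared resources often influence demand through information
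alone. If the same numbers are shown to all users, and all users compare
them in the same way, demand swings from one resource to another. Sending
each user a private random perturbation removes this ``flapping''
\cite{msy15}, but a road-side display cannot do so. Mare\v{c}ek, Shorten,
and Yu \cite{msy16} observed that differences in risk aversion can take the
place of the randomisation. When an interval is broadcast for each resource,
optimists and pessimists rank the resources differently. The resulting split
depends on how many optimists there are, though, and the authority does not
know this when it sends the signal.

Consider a narrow road, which should carry a quarter of the traffic, next to
a wide one. A driver of type $\theta\in[0,1]$ plans on the $\theta$-quantile
of the travel time displayed. On some days the types are uniform on
$[0,\frac12]$, and on others they are uniform on $[\frac12,1]$. The
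quantiles of two intervals cross at most once, so all members of one of the
two crowds rank the roads alike. The quantiles of two histograms can cross
at both $\frac18$ and $\frac78$. One display then sends a quarter of either
crowd to the narrow road.

We ask how far this goes, in a problem of information provision that is:
\begin{itemize}
\item public and deterministic, with one histogram per link shown to all;
\item networked, with any number of origin-destination pairs and routes;
\item adversarial, as the types of each origin-destination pair follow an
  unobserved mixture of $K$ known profiles, chosen anew in each period;
\item myopic, as agents respond greedily to the current signal alone.
\end{itemize}

Section~\ref{sec:mod} sets out the model, in which agents are non-atomic and
costs are smooth and monotone. For atomless profiles,
Section~\ref{sec:stab} shows that a simple feedback scheme makes the traffic
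\emph{exactly} independent of the evolution of the population, and drives it
to an approximate equilibrium at which the signals are approximately correct.
Section~\ref{sec:bins} shows that exponentially fewer bins suffice if the
authority knows the network: $O(K\log(1/\eps))$ bins give normalised regret
$\eps$, and $O(K\log M)$ bins give arbitrarily small regret on $M$ links.
Signals that aim at the social optimum rather than at the equilibrium are not
truthful in general. Section~\ref{sec:comp} gives a polynomial-time
construction for finitely many types, as in \cite{msy16}, with a guarantee in
expectation that is limited by the share of the largest type.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open
questions. The lower bounds are in Appendix~\ref{sec:app}.

\section{Model}
\label{sec:mod}

We use a non-atomic version of the discrete-time model of \cite{msy16}, with
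one signal per link of a network, as in the simulations of that paper.

\subsection{Actions and their Costs}

There are $M$ links and finitely many commodities. Commodity $i$ has demand
$d_i>0$, where $\sum_i d_i=1$, and a non-empty set $R_i\subseteq\{0,1\}^M$ of
routes. The possible link flows form the polytope
$P\triangleq\sum_i d_i\conv R_i$. We speak of \emph{parallel resources} when
there is one commodity and each link is a route.

Link $e$ has a differentiable cost $c_e$ and a marginal cost
$\hat c_e(z)\triangleq c_e(z)+zc_e'(z)$. Throughout, both functions are
non-decreasing and $\beta$-Lipschitz on $[0,1]$, with values in $[1,\beta]$.
The constant $\beta$ may be arbitrarily large, so this covers the usual
polynomial travel times with positive free-flow times, in suitable units. The
social cost and its minimum are
\[
  C(x)\triangleq\sum_e x_ec_e(x_e),\qquad C^*\triangleq\min_{x\in P}C(x).
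\]
Thus $C$ is convex with gradient $\hat c$. The \emph{regret} of $x$ is
$C(x)-C^*$. Let $H$ bound the number of links on a route. The Euclidean
diameter $D$ of $P$ satisfies $D^2\le2H$, and no route has marginal cost
above $\beta H$. We normalise regret by $\beta H$, which does not involve the
number of links, routes, or commodities.

\subsection{Signalling Schemes}

We describe a histogram by its quantile function. A \emph{histogram with $n$
bins} is a non-decreasing function $[0,1]\to(0,\infty)$ that is affine on
each of at most $n$ intervals partitioning $[0,1]$. Each piece is a bin, whose
mass is the length of the interval. Bins may have zero width and may be
separated by gaps. A \emph{signal} $q=(q_e)_e$ consists of one histogram per
link. A \emph{signalling scheme} chooses the signal $q_t$ of period $t$ from
the observations made before $t$.

\subsection{Agent Population and Policies}

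An agent of type $\theta\in[0,1]$ takes a route that minimises the sum of
$q_e(\theta)$ over its links, with ties broken uniformly at random. For a
single bin $[\underline u,\overline u]$ and $\theta=1-\omega$, the agent
evaluates a link as $\omega\underline u+(1-\omega)\overline u$. Interval
signalling with the policies $\pi^\omega$ of \cite{msy16} is hence the case
$n=1$.

For $w\in\R^M$, let $v_i(w)$ be the average of the minimisers of
$\ip{w}{\cdot}$ over $R_i$, and let $v(w)\triangleq\sum_id_iv_i(w)$. Then
$v(w)$ minimises $\ip{w}{\cdot}$ over $P$, and multiplying $w$ by a positive
number changes no $v_i(w)$. A \emph{population} $\mu=(\mu^i)_i$ specifies a
distribution of types for each commodity. Its response to $q$ is the flow
\begin{equation}\label{eq:flow}
  X(q,\mu)\triangleq\sum_id_i\int v_i(q(\theta))\,d\mu^i(\theta).
\end{equation}
We also use \eqref{eq:flow} when the functions $q_e$ are not monotone. The
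flow of period $t\ge1$ is $x_t\triangleq X(q_t,\mu_t)$. The authority never
observes $\mu_t$. It knows only $K$ probability measures
$\eta_1,\ldots,\eta_K$ on $[0,1]$, called \emph{profiles}, from which the
populations are drawn.

\subsection{Staggered Signalling}
\label{sec:stag}

Step functions below are right-continuous and have their jumps in $(0,1)$.
Let $p_0,\ldots,p_{L-1}$ be positive and sum to one. A \emph{splitting} with
these weights is a step function $g:[0,1]\to\{0,\ldots,L-1\}$ such that:
\begin{itemize}
\item $\eta_k(g=j)=p_j$ for all $k$ and $j$;
\item $g$ has at most $2K(L-1)$ jumps;
\item each indicator $1_{[g\ge j]}$ has at most $2K\lceil\log_2L\rceil$ jumps.
\end{itemize}
Proposition~\ref{prop:split} shows that splittings exist for atomless
profiles.

Fix $\alpha\in(0,\frac12]$ and let
$r\triangleq\lceil\alpha^{-1}\ln(1/\alpha)\rceil$. Take a splitting $g$ with
weights $p_j=\alpha(1-\alpha)^j$ for $j<r$ and $p_r=(1-\alpha)^r\le\alpha$.
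Starting from any flow $x_0\in P$, the authority smooths the observed costs:
\begin{equation}\label{eq:smooth}
  u_t\triangleq c(x_0)\quad(t\le1),\qquad
  u_{t+1}\triangleq(1-\alpha)u_t+\alpha\,c(x_t)\quad(t\ge1).
\end{equation}
Let $\sigma_t\triangleq\max_e\abs{\ln u_{t,e}-\ln u_{t-1,e}}$, and let
$\kappa_j(\theta)$ count the jumps of $1_{[g\ge j]}$ in $[0,\theta]$. In
\emph{$\alpha$-staggered signalling}, the authority broadcasts
\begin{equation}\label{eq:stag}
  q_{t,e}(\theta)\triangleq u_{t-g(\theta),\,e}\cdot
  \exp\Big(\sum_{j=1}^r\sigma_{t-j+1}\,\kappa_j(\theta)\Big).
\end{equation}
In words, type $\theta$ reads an estimate that is $g(\theta)$ periods old. The
second factor, which is common to all links, makes the result a quantile
function.

\section{A Stability Analysis}
\label{sec:stab}

We now show that staggered signalling is stable on every network, with no
smallness condition on the costs and no probabilistic model of the population.

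\begin{assumption}[``Arbitrary Renewal'']\label{as:arb}
The profiles $\eta_1,\ldots,\eta_K$ are atomless. Each $\mu_t$ is
\emph{admissible}, meaning that each $\mu_t^i$ is a convex combination of the
profiles.
\end{assumption}

This includes independent and Markovian renewal. The population may even be
chosen by an adversary who has seen the current signal.

\begin{theorem}[``Stability under Arbitrary Renewal'']\label{thm:stab}
Under Assumption~\ref{as:arb}, $\alpha$-staggered signalling broadcasts
histograms with $2Kr+1$ bins, and the following hold on every network.
\begin{enumerate}
\item[(a)] The flows $x_1,x_2,\ldots$ do not depend on $\mu_1,\mu_2,\ldots$
\item[(b)] For all $t>2r$, all links $e$, and all $\theta$,
\[
  \abs{\ln q_{t,e}(\theta)-\ln c_e(x_{t,e})}\le\zeta,\qquad
  \zeta=O\big(K\beta\sqrt{\alpha H}\,\ln^2(1/\alpha)\big),
\]
with an absolute implied constant. In each such period, every agent hence
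pays at most $\exp(2\zeta)$ times the cost of its cheapest route.
\item[(c)] If $c$ is replaced by $\hat c$ in \eqref{eq:smooth}, then the
regret is at most $6\alpha\beta H$ in every period $t>r$.
\end{enumerate}
\end{theorem}

Notice that $\zeta\to0$ as $\alpha\to0$. Part (b) says both that the flow is
an approximate Wardrop equilibrium and that every value displayed is an
approximately correct forecast. It holds period by period, so it excludes
flapping that would cancel out in a time average.

Our starting point is a theorem of Stromquist and Woodall \cite{sw}.

\begin{proposition}[\cite{sw}]\label{prop:sw}
For any $K$ atomless probability measures on $[0,1]$ and any $p\in[0,1]$,
some union of at most $K$ intervals has mass $p$ under each of them.
\end{proposition}

\begin{proposition}\label{prop:split}
For atomless profiles, a splitting exists for any weights.
\end{proposition}

\begin{proof}
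Take a binary tree of height $\lceil\log_2L\rceil$ with leaves
$0,\ldots,L-1$, in this order. We give each node $\nu$ a set $U_\nu$ whose
mass, under every profile, is the total weight of the leaves below $\nu$. The
root gets $[0,1]$. At an inner node, Proposition~\ref{prop:sw}, applied to the
normalised restrictions of the profiles to $U_\nu$, gives a union $A_\nu$ of
at most $K$ intervals such that $U_\nu\cap A_\nu$ and $U_\nu\setminus A_\nu$
have the masses required for the two children. As there are no atoms, we may
take $1_{A_\nu}$ to be a step function.

Let $g=j$ on the set of leaf $j$. Each jump of $g$ is a jump of one of the
$L-1$ functions $1_{A_\nu}$. Whether $g(\theta)\ge j$ is determined by the
values $1_{A_\nu}(\theta)$ at the ancestors $\nu$ of leaf $j$. This gives
both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We first compute the flows, then show that a duality gap contracts, and
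finally bound the width of the histograms.

\textbf{(Step 1)}\\
By \eqref{eq:stag},
\begin{equation}\label{eq:tele}
  \ln q_{t,e}=\ln u_{t,e}+\sum_{j=1}^r\Big(
  1_{[g\ge j]}\ln\frac{u_{t-j,e}}{u_{t-j+1,e}}+\sigma_{t-j+1}\kappa_j\Big).
\end{equation}
Each summand is non-decreasing in $\theta$ and jumps only where $g$ does.
Hence $q_{t,e}$ is a histogram with $2Kr+1$ bins. The vector $q_t(\theta)$ is
a positive multiple of $u_{t-g(\theta)}$, and $\mu_t^i(g=j)=p_j$. Therefore
\[
  x_t=\sum_{j=0}^rp_j\,v(u_{t-j}),
\]
which, together with \eqref{eq:smooth}, proves (a). Define
$y_t\triangleq\sum_{j\ge0}\alpha(1-\alpha)^jv(u_{t-j})\in P$. Then
\begin{equation}\label{eq:y}
  y_{t+1}=(1-\alpha)y_t+\alpha v(u_{t+1}),\qquad x_t-y_t\in p_r\,(P-P).
\end{equation}
In particular, $\norm{x_t-y_t}\le\alpha D$ and
$\norm{y_{t+1}-x_t}\le2\alpha D$.

\textbf{(Step 2)}\\
Extend each $c_e$ continuously by constants outside $[0,1]$. The function
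$\Phi(x)\triangleq\sum_e\int_0^{x_e}c_e$ is convex on $\R^M$, with the
$\beta$-Lipschitz gradient $c$. Let
$\Phi^*(u)\triangleq\sup_z(\ip{u}{z}-\Phi(z))$ and
\[
  G_t\triangleq\Phi(y_t)+\Phi^*(u_t)-\ip{u_t}{v(u_t)}.
\]
We estimate $G_t$ as in the analysis of conditional-gradient methods with
averaged gradients \cite{nesterov}. Write $v'=v(u_{t+1})$. The tangent to
$\Phi$ at $x_t$ is $z\mapsto\ip{c(x_t)}{z}-\Phi^*(c(x_t))$. It lies below
$\Phi$ at $y_t$, and within $\frac\beta2(2\alpha D)^2\le4\alpha^2\beta H$ of
$\Phi$ at $y_{t+1}$. This gives the first of the inequalities
\begin{align*}
  \Phi(y_{t+1})&\le(1-\alpha)\Phi(y_t)
     +\alpha\ip{c(x_t)}{v'}-\alpha\Phi^*(c(x_t))+4\alpha^2\beta H,\\
  \Phi^*(u_{t+1})&\le(1-\alpha)\Phi^*(u_t)+\alpha\Phi^*(c(x_t)),\\
  -\ip{u_{t+1}}{v'}&\le-(1-\alpha)\ip{u_t}{v(u_t)}-\alpha\ip{c(x_t)}{v'}.
\end{align*}
The second is convexity of $\Phi^*$, and the third is optimality of $v(u_t)$.
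Their sum reads $G_{t+1}\le(1-\alpha)G_t+4\alpha^2\beta H$. Since
$y_1=v(u_1)$ and $u_1=c(x_0)$,
\[
  G_1=\Phi(y_1)-\Phi(x_0)-\ip{c(x_0)}{y_1-x_0}\le\beta H.
\]
It follows that
\begin{equation}\label{eq:gap}
  G_t\le5\alpha\beta H\qquad\text{for all }t>r.
\end{equation}

\textbf{(Step 3)}\\
Taking $z=y_t+(u_t-c(y_t))/\beta$ in the definition of $\Phi^*(u_t)$ gives
\[
  G_t\ge\Phi(y_t)+\Phi^*(u_t)-\ip{u_t}{y_t}
     \ge\frac{\norm{u_t-c(y_t)}^2}{2\beta}.
\]
For $t>r$, we obtain
\[
  \norm{u_t-c(x_t)}\le\beta\sqrt{10\alpha H}+\alpha\beta D
  \le\xi\triangleq5\beta\sqrt{\alpha H}.
\]
All costs and estimates are at least $1$. Hence
$\abs{\ln u_{t,e}-\ln c_e(x_{t,e})}\le\xi$ and $\sigma_{t+1}\le\alpha\xi$ for
$t>r$. For $t>2r$, equation \eqref{eq:tele} now yields the bound in (b) with
\[
  \zeta=\xi\Big(1+\alpha r\big(1+2K\lceil\log_2(r+1)\rceil\big)\Big).
\]
Each agent minimises a sum whose terms are within a factor $\exp(\zeta)$ of
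the realised costs, which gives the rest of (b).

For (c), Steps 1 and 2 apply with $\hat c$ in place of $c$, and then $\Phi=C$
on $P$. If $x^*$ is optimal, then
$\Phi^*(u_t)\ge\ip{u_t}{x^*}-C^*\ge\ip{u_t}{v(u_t)}-C^*$, so
$C(y_t)-C^*\le G_t$. By convexity and \eqref{eq:y},
$C(x_t)-C(y_t)\le\ip{\hat c(x_t)}{x_t-y_t}\le\alpha\beta H$. We conclude by
\eqref{eq:gap}.
\end{proof}

\section{An Analysis of the Number of Bins}
\label{sec:bins}

Staggered signalling divides the types into $r+1$ groups, and every link
spends bins on every group. We now let each link make a single comparison
``$g\ge j$'', with its own $j$. Together, the links still separate many
groups, and the number of bins drops exponentially.

The resulting histograms can be designed before the network is known. Given
histograms $(\psi_b)_{b\in\Z}$ and a vector $b\in\Z^M$ of \emph{settings},
write $\psi[b]$ for the signal in which link $e$ displays $\psi_{b_e}$. We
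call the family an \emph{$\eps$-dial} if:
\begin{enumerate}
\item[(D1)] $\psi_b\le\psi_{b+1}$ and $\psi_b(1)\le(1+\eps)\psi_b(0)$ for all
  $b\in\Z$, and $\psi_b(0)$ tends to $0$ as $b\to-\infty$ and to $\infty$ as
  $b\to\infty$;
\item[(D2)] on every network,
  $\norm{X(\psi[b],\mu)-X(\psi[b'],\mu')}_\infty\le\eps$ whenever
  $\norm{b-b'}_1\le1$ and $\mu,\mu'$ are admissible.
\end{enumerate}
A dial is operated like a scalar signal, by one number per link. Unlike with
a scalar, neither one notch of the dial nor a change of the population can
move much traffic.

\begin{theorem}[``Few Bins Suffice'']\label{thm:bins}
Let Assumption~\ref{as:arb} hold and let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] There is an $\eps$-dial with $4K\lceil\log_2(2/\eps)\rceil+1$ bins
such that every network has settings $b$ for which $\psi[b]$ has regret at
most $\eps\beta H$ under all admissible populations.
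\item[(b)] Every network has a signal with $4K\lceil\log_2(M+1)\rceil+1$ bins
and regret at most $\eps\beta H$ under all admissible populations. It also has
a signal $q$ with that many bins such that
$\abs{\ln q_e(\theta)-\ln c_e(X_e(q,\mu))}\le\eps$ for all $e$, $\theta$, and
admissible $\mu$.
\item[(c)] For parallel resources, $4K+1$ bins suffice for regret at most
$\eps\beta$ under all admissible populations.
\end{enumerate}
\end{theorem}

In (b) and (c), the number of bins does not depend on $\eps$. The signals are
constant in time, whereas the benchmark $C^*$ is what an authority could
achieve by assigning a route to each agent. Appendix~\ref{sec:app} shows that
(c) is optimal up to a constant factor. It also shows that, for $K\ge2$ and
worst-case profiles, no dial improves on (a) by more than a factor of order
$\log\log(1/\eps)$.

\begin{proof}
We first turn step functions into histograms, then find a fixed point of a
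smoothed response, and then treat the three parts.

\textbf{(Step 1)}\\
Let $\gamma\in(0,\frac14]$ and an integer $W\ge1$ be given. Choose $N\ge2$
such that every interval of length $1/N$ has mass at most $\gamma/W$ under
every profile. Put $\rho\triangleq1+\gamma/(2N)$, so that $\rho^2-1\le\gamma$.

Let $S$ be a positive step function with $J$ jumps and $\max S\le\rho\min S$.
Let $\bar S$ interpolate $(1+\gamma\theta)S(\theta)$ linearly between the
multiples of $1/N$. From one multiple to the next, $1+\gamma\theta$ grows by a
factor of at least $\rho$, so $\bar S$ is non-decreasing. It equals
$(1+\gamma\theta)S(\theta)$ outside the cells $(\frac kN,\frac{k+1}N]$ that
contain a jump. Hence $\bar S$ is a histogram with $2J+1$ bins. Further,
$\min S\le\bar S\le(1+\gamma)\max S$, and $S\le S'$ implies
$\bar S\le\bar S'$.

Now let $S=(S_e)_e$ consist of such functions, with at most $W$ distinct jump
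points in all. Then $\bar S(\theta)$ is a multiple of $S(\theta)$ outside a
set of mass at most $\gamma$ under every profile. For admissible $\mu$, this
and the convexity of $C$ give
\begin{equation}\label{eq:ramp}
  \norm{X(\bar S,\mu)-X(S,\mu)}_\infty\le\gamma,\qquad
  C(X(\bar S,\mu))\le C(X(S,\mu))+\gamma\beta H.
\end{equation}

\textbf{(Step 2)}\\
For $a\in\R^M$, with powers and floors taken coordinate-wise, let
\[
  V(a)\triangleq\int_0^1v\big(\rho^{\lfloor a+s\mathbf 1\rfloor}\big)\,ds\in P.
\]
The integrands for $a$ and $a'$ agree outside a set of measure at most
$\norm{a-a'}_1$, so $V$ is continuous. Let $\varphi$ be $c$ or $\hat c$. By
Brouwer's theorem, there is $x\in P$ with
\begin{equation}\label{eq:fix}
  x=V(a),\qquad a=\log_\rho\varphi(x).
\end{equation}
Each vector $w=\rho^{\lfloor a+s\mathbf 1\rfloor}$ with $s\in[0,1)$ satisfies
$\varphi(x)/\rho\le w\le\rho\varphi(x)$. For every $y\in P$, therefore,
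\[
  \ip{\varphi(x)}{v(w)}\le\rho\ip{w}{v(w)}\le\rho\ip{w}{y}
  \le\rho^2\ip{\varphi(x)}{y}.
\]
Integrate over $s$, and take $\varphi=\hat c$ and an optimal $y$. We obtain
\begin{equation}\label{eq:opt}
  C(x)-C^*\le\ip{\hat c(x)}{x-y}\le(\rho^2-1)\beta H\le\gamma\beta H.
\end{equation}

\textbf{(Step 3)}\\
For (a), let $\ell=\lceil\log_2(2/\eps)\rceil$, $L=2^\ell$, $\gamma=\eps/4$,
and $W=2KL$. Take a splitting $g$ with $L$ equal weights. For $b\in\Z$, put
\[
  S_b(\theta)\triangleq\rho^{\lfloor(b+g(\theta))/L\rfloor},\qquad
  \psi_b\triangleq\bar S_b.
\]
The exponent is a constant plus one indicator $1_{[g\ge j]}$. Hence $S_b$ has
at most $2K\ell$ jumps, and Step~1 gives the number of bins and (D1). For
$b\in\Z^M$ and admissible $\mu$,
\begin{equation}\label{eq:dial}
  X\big((S_{b_e})_e,\mu\big)
  =\frac1L\sum_{j=0}^{L-1}v\big(\rho^{\lfloor(b+j\mathbf 1)/L\rfloor}\big).
\end{equation}
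This does not depend on $\mu$. Changing one $b_e$ by one affects a single
summand. By \eqref{eq:ramp}, (D2) holds, since $1/L+2\gamma\le\eps$.

Take $x$ and $a$ from \eqref{eq:fix} with $\varphi=\hat c$. Draw
$s_j\in[\frac jL,\frac{j+1}L)$ uniformly and independently, and let
\[
  Y\triangleq\frac1L\sum_{j=0}^{L-1}v\big(\rho^{\lfloor a+s_j\mathbf 1\rfloor}\big).
\]
Then $\mathbb EY=x$ and $\mathbb E\norm{Y-x}^2\le D^2/L$. As $\hat c$ is
$\beta$-Lipschitz, $\mathbb E\,C(Y)\le C(x)+\beta H/L$. Fix an outcome that
meets this bound. For each $e$, there is $k_e\in\{0,\ldots,L\}$ such that
$\lfloor a_e+s_j\rfloor$ equals $\lfloor a_e\rfloor+1$ for the last $k_e$
indices $j$, and $\lfloor a_e\rfloor$ for the others. Thus $Y$ is the flow
\eqref{eq:dial} for $b_e=L\lfloor a_e\rfloor+k_e$. By \eqref{eq:ramp} and
\eqref{eq:opt}, the regret of $\psi[b]$ is at most
$(1/L+2\gamma)\beta H\le\eps\beta H$.

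\textbf{(Step 4)}\\
For (b), let $W=2KM$ and $\gamma=\eps/(\beta+3)$, and take $x$ and $a$ from
\eqref{eq:fix}. As $s$ runs through $[0,1)$, each coordinate of
$\lfloor a+s\mathbf 1\rfloor$ increases at most once, and by one. This vector
hence takes $L\le M+1$ values $z^0,\ldots,z^{L-1}$, on consecutive intervals.
Take a splitting $g$ whose weights are the lengths of these intervals, and
put $S(\theta)\triangleq\rho^{z^{g(\theta)}}$.

Each $S_e$ has at most $2K\lceil\log_2(M+1)\rceil$ jumps, and
$X(S,\mu)=V(a)=x$ for all admissible $\mu$. Let $q=\bar S$. For
$\varphi=\hat c$, the regret is at most $2\gamma\beta H$. For $\varphi=c$, we
have $\abs{\ln q_e(\theta)-\ln c_e(x_e)}\le2\gamma$, while \eqref{eq:ramp}
gives $\abs{\ln c_e(X_e(q,\mu))-\ln c_e(x_e)}\le\beta\gamma$.

\textbf{(Step 5)}\\
For (c), let $W=2KM$ and $\gamma=\eps/4$, and let $x^*$ be optimal. Apply
Proposition~\ref{prop:sw} repeatedly to the types not yet covered. This gives
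sets $A_1,\ldots,A_{M-1}$ and $A_M=[0,1]$, each a union of at most $K$
intervals, such that $A_e\setminus\bigcup_{f<e}A_f$ has mass $x_e^*$ under
every profile. Let $S_e=\rho^{e/(M+1)}$ on $A_e$ and $S_e=\rho$ elsewhere.
Each type takes the first resource whose set contains it, so $X(S,\mu)=x^*$.
Each $S_e$ has at most $2K$ jumps, and Step~1 completes the proof.
\end{proof}

The profiles need not be known exactly for Theorem~\ref{thm:bins} to be of
use. If each $\mu^i$ is within total variation distance $\delta$ of a mixture
of the profiles, the regret bounds grow by at most $\delta\beta H$, as in
\eqref{eq:ramp}. For example, the uniform distributions on $K$ equal
subintervals cover all $\Lambda$-Lipschitz densities with
$\delta\le\Lambda/K$.

\section{Computation}
\label{sec:comp}

The proof of Theorem~\ref{thm:bins} gives no efficient algorithm, and it does
not cover finitely many types. A different construction does both.

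\begin{assumption}[``Finitely Many Types'']\label{as:fin}
The profiles are supported on a finite set of types, and no type has mass above
$\delta$ in any profile. In each period, all commodities have the same profile,
which is $\eta_k$ with probability $\pi_k$. The routes of each commodity are
all the paths between two nodes of a directed graph. The costs are polynomials,
and all data are rational.
\end{assumption}

No independence across periods is needed.

\begin{theorem}[``Efficient Signalling'']\label{thm:alg}
Under Assumption~\ref{as:fin}, given rational $\eps\in(0,1]$ and $x\in P$, one
can compute in deterministic polynomial time a signal with $O(K\log(2/\eps))$
bins whose expected social cost in each period is at most
$C(x)+\beta H\max\{\eps,\delta\}$.
\end{theorem}

A nearly optimal $x$ can be found by convex programming. The proof adapts the
repeated halving of Alon and Graur \cite{ag}. The additional difficulty is that
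the choices must be induced through link signals, without using any one link
too often.

\begin{proof}
We assign ever smaller faces of $P$ to ever shorter runs of types, and then
encode this assignment in the signal. For a face $F$, let $\lin F$ be the
linear space parallel to its affine hull.

\textbf{(Step 1)}\\
Replace $x$ by a minimiser of $\sum_ey_e$ over $\{y\in P:y\le x\}$. This does
not increase $C(x)$. By linear-programming duality, $x$ now minimises
$\ip{u}{\cdot}$ over $P$ for some $u\ge\mathbf 1$. Let $F$ be the face of all
minimisers.

Group consecutive types greedily into blocks, each of which is a single type or
has mass at most $\eps$ under $\sum_k\eta_k$. Two consecutive blocks together
have mass above $\eps$, so there are $T\le2K/\eps+1$ blocks. Halve the list of
blocks repeatedly, carrying single blocks over unchanged. At level
$\ell=0,\ldots,\lceil\log_2T\rceil$, this partitions the types into at most
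$2^\ell$ runs, which we call cells. The cells of the last level are the blocks.

\textbf{(Step 2)}\\
At each level, we find for every cell $I$ a face $F_I$ of $F$ and a point
$y_I\in F_I$ such that:
\begin{enumerate}
\item[(i)] $\sum_I\eta_k(I)y_I=x$ for all $k$;
\item[(ii)] the map $(z_I)_I\mapsto(\sum_I\eta_k(I)z_I)_k$ from
  $\prod_I\lin F_I$ to $\R^{KM}$ is injective.
\end{enumerate}
At level $0$, take $F$ and $x$. At each further level, consider all families
$(y_I)$ that satisfy (i) and have $y_I$ in the face of the parent of $I$. They
form a polytope, which is non-empty because children can inherit the point of
their parent. Take a vertex of it, and let $F_I$ be the smallest face
containing $y_I$. A non-zero kernel element in (ii) would let us move this
vertex in two opposite directions, so (ii) holds.

\textbf{(Step 3)}\\
Fix a level. We claim that there are sets of links $E_I$ such that the
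coordinates in $E_I$ form a coordinate system on $\lin F_I$, and each link
belongs to at most $K$ of these sets.

Write the map in (ii) as a matrix, with rows $(k,e)$ and one group of columns
for a basis of each $\lin F_I$. Choose a non-singular square submatrix that
uses all columns. By the Laplace expansion along the column groups, its rows
can be distributed among the cells so that each cell gets a non-singular square
block. In the block of $I$, row $(k,e)$ is $\eta_k(I)$ times coordinate $e$ on
$\lin F_I$. The links of this block are therefore distinct and form a coordinate
system $E_I$. Each link has only $K$ rows, which proves the claim.

Consequently, each face of $F_I$ is the set of minimisers over $F_I$ of some
vector supported on $E_I$.

\textbf{(Step 4)}\\
For each block $I$, independently draw a vertex $V_I$ of $F_I$ with mean $y_I$.
Let $X_k\triangleq\sum_I\eta_k(I)V_I$. By (i), $\mathbb EX_k=x$, and
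\[
  \mathbb E\norm{X_k-x}^2\le D^2\sum_I\eta_k(I)^2\le2H\max\{\eps,\delta\}.
\]
The quantity $\sum_k\pi_kC(X_k)-C(x)$ is at most
\begin{equation}\label{eq:quad}
  \sum_k\pi_k\Big(\ip{\hat c(x)}{X_k-x}+\frac\beta2\norm{X_k-x}^2\Big),
\end{equation}
whose expectation is at most $\beta H\max\{\eps,\delta\}$. Fix the vertices one
at a time, never increasing the conditional expectation of the quadratic
function \eqref{eq:quad}.

\textbf{(Step 5)}\\
Let type $\theta$ lie in cell $I$ of level $\ell$. Choose $s^\ell(\theta)$
supported on $E_I$, whose minimisers over $F_I$ form the face of the child of
$I$ that contains $\theta$. At the last level, require the unique minimiser
$V_I$ instead. Use the same vector throughout each child or block. Put
\[
  w(\theta)\triangleq u+\sum_\ell\tau^{\ell+1}s^\ell(\theta).
\]
For small $\tau>0$, minimising $\ip{w(\theta)}{\cdot}$ over $P$ amounts to
minimising $u,s^0(\theta),s^1(\theta),\ldots$ in turn. Hence
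$v(w(\theta))=V_I$ on block $I$, and profile $\eta_k$ produces the flow $X_k$.

By Step~3, $s_e^\ell$ vanishes on all but $\min\{K,2^\ell\}$ cells, each of
which accounts for at most three changes of value. The number of changes of
$w_e$ along the types is thus at most
\[
  J\triangleq3\sum_{\ell=0}^{\lceil\log_2T\rceil}\min\{K,2^\ell\}
  =O(K\log(2/\eps)).
\]
For small $\tau$, the values $(1+\theta)w_e(\theta)$ are positive and increase
along the types. Interpolate them linearly, and keep $w_e$ constant beyond the
extreme types. This gives histograms with $2J+1$ bins that induce the same
choices.

It remains to bound the running time. Step~1 is a linear program in arc flows,
whose optimal solutions contain no cycles. The face $F$ is a weighted sum of
the path polytopes of the acyclic graphs of $u$-shortest paths, so linear
optimisation over $F$ takes polynomial time. By the equivalence of optimisation
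and separation \cite[Chapter~6]{gls}, so does finding the vertices, smallest
faces, exposing vectors, and convex decompositions used above. Encoding lengths
do not accumulate across levels, because every $F_I$ is a face of $F$ and the
right-hand side of (i) is fixed. The sets $E_I$ are found by matroid
intersection on the pairs $(I,e)$, with linear independence in each cell and at
most $K$ pairs per link. Finally, polynomially many bits suffice for $\tau$,
since routes are $0/1$ vectors.
\end{proof}

\section{Related Work}
\label{sec:related}

Within control, the closest work is that of Mare\v{c}ek, Shorten, and Yu
\cite{msy15,msy16}, to whom we owe the model and the idea of replacing
randomisation by heterogeneous risk aversion. The stability theorem of
\cite{msy16} concerns intervals, independent renewal, and costs with small
Lipschitz constants. Epperlein and Mare\v{c}ek \cite{em} treat Markovian
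renewal, again with two numbers per resource and small Lipschitz constants.
Both results are about convergence in distribution, and neither bounds the
distance to an equilibrium or to the optimum. The optimisation of intervals
under an uncertain population is studied in \cite{msy17}, through mixed-integer
semidefinite programming. Proposition~\ref{prop:price} shows that, in our
setting, no choice of intervals can remove the regret. Garjani et al.\
\cite{garjani} design information that stabilises a dynamic traffic model,
trading efficiency against credibility.

Within transportation science, agents who plan on a percentile of the travel
time appear in \cite{os}. The recursions \eqref{eq:smooth} and \eqref{eq:y}
have the form of the day-to-day models of Cantarella and Cascetta \cite{cc},
and Fischer and V\"ocking \cite{fv} show that sufficiently cautious re-routing
converges despite stale information. There, inertia is a property of the
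drivers. Our agents have none, and the signal creates it.

Within game theory, a known distribution of values of time can be steered to
the optimum by tolls \cite{cdr,fjm}. This is the analogue of intervals with
$K=1$. Bayesian public signalling \cite{bcks,ghkk}, and information design that
is robust to heterogeneous beliefs \cite{hf}, rely on an uncertain state of the
network and on equilibrium behaviour. We assume neither.

Within measure theory and fair division, the possibility of replacing
randomisation by a partition, for finitely many atomless measures at once, is
due to Dvoretzky, Wald, and Wolfowitz \cite{dww}. Bounds on the number of cuts
are due to \cite{hr,sw,alon}. Applied directly, these give a number of bins
proportional to the number of groups, which Theorem~\ref{thm:bins} reduces to
its logarithm. Nested balanced sets for two measures correspond to the
re-pairing game of Chistikov and Vyalyi \cite{cv}, who proved a logarithmic
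upper bound by bisection and an unbounded lower bound. They are the precedent
for Propositions~\ref{prop:split} and~\ref{prop:dial}.

Several tools are standard. The map $V$ is interpolation on Kuhn's triangulation
\cite{kuhn}, and Kakade and Foster \cite{kf} use rounding on a triangulation
together with fixed points for calibrated forecasts. The sampling steps are
Maurey's argument \cite{pisier}. Rounding through basic solutions goes back at
least to Beck and Fiala \cite{bf}.

\section{Conclusion and Future Work}
\label{sec:concl}

In this model, the detail that a public signal needs is governed by the
uncertainty about the population, and hardly at all by the size of the network.
With at most $K/8$ bins, the regret can be large on two roads. Beyond a constant
multiple of $K$, it decays exponentially in the number of bins per profile, on
all networks at once.

Some mathematical questions remain. Is the logarithm in
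Theorem~\ref{thm:bins}(b) necessary for signals that do not come from a dial?
Can feedback with no model of the network, as in Theorem~\ref{thm:stab}, work
with a logarithmic number of bins? Can the profiles be learned from the flows?

The behavioural questions are equally important. Our histograms are designed,
and we claim nothing about raw empirical ones. Our agents react to arbitrarily
small differences, as in \cite{msy16}, and the constructions make heavy use of
this. How much of the gain survives a threshold of perception is open, and would
be best studied together with experiments.

\begin{thebibliography}{99}\small

\bibitem{alon} N.~Alon. Splitting necklaces. \emph{Adv.\ Math.}, 63:247--253,
1987.

\bibitem{ag} N.~Alon and A.~Graur. Efficient splitting of measures and
necklaces. arXiv:2006.16613, 2020.

\bibitem{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems.
\emph{Discrete Appl.\ Math.}, 3:1--8, 1981.

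\bibitem{bcks} U.~Bhaskar, Y.~Cheng, Y.~K. Ko, and C.~Swamy. Hardness results
for signaling in Bayesian zero-sum and network routing games. In \emph{EC},
2016.

\bibitem{cc} G.~E. Cantarella and E.~Cascetta. Dynamic processes and
equilibrium in transportation networks: towards a unifying theory.
\emph{Transport.\ Sci.}, 29:305--329, 1995.

\bibitem{cv} D.~Chistikov and M.~Vyalyi. Re-pairing brackets. In \emph{LICS},
2020. arXiv:1904.08402.

\bibitem{cdr} R.~Cole, Y.~Dodis, and T.~Roughgarden. Pricing network edges for
heterogeneous selfish users. In \emph{STOC}, 2003.

\bibitem{dww} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain
ranges of vector measures. \emph{Pacific J.\ Math.}, 1:59--74, 1951.

\bibitem{em} J.~Epperlein and J.~Mare\v{c}ek. Resource allocation with
population dynamics. arXiv:1604.03458, 2016.

\bibitem{fv} S.~Fischer and B.~V\"ocking. Adaptive routing with stale
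information. \emph{Theor.\ Comput.\ Sci.}, 410:3357--3371, 2009.

\bibitem{fjm} L.~Fleischer, K.~Jain, and M.~Mahdian. Tolls for heterogeneous
selfish users in multicommodity networks and generalized congestion games. In
\emph{FOCS}, 2004.

\bibitem{garjani} S.~Garjani, A.~Cherukuri, B.~Jayawardhana, and
N.~Monshizadeh. Stability of information-based routing in dynamic
transportation networks. arXiv:2601.13066, 2026.

\bibitem{ghkk} S.~M. Griesbach, M.~Hoefer, M.~Klimm, and T.~Koglin. Public
signals in network congestion games. arXiv:2205.09823, 2022.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{hr} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$
approximation. \emph{Proc.\ Amer.\ Math.\ Soc.}, 16:665--670, 1965.

\bibitem{hf} Y.~Hu and B.~L. Ferguson. Robust information design with
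heterogeneous beliefs in Bayesian congestion games. arXiv:2604.10831, 2026.

\bibitem{kf} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash
equilibrium. \emph{J.\ Comput.\ Syst.\ Sci.}, 74:115--130, 2008.

\bibitem{kuhn} H.~W. Kuhn. Some combinatorial lemmas in topology.
\emph{IBM J.\ Res.\ Dev.}, 4:518--524, 1960.

\bibitem{msy15} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. Signalling and
obfuscation for congestion control. \emph{Int.\ J.\ Control},
88(10):2086--2096, 2015.

\bibitem{msy16} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. $r$-Extreme
signalling for congestion control. \emph{Int.\ J.\ Control},
89(10):1972--1984, 2016. arXiv:1404.2458.

\bibitem{msy17} J.~Mare\v{c}ek, R.~Shorten, and J.~Y. Yu. Distributionally
robust optimisation in congestion control. arXiv:1705.09152, 2017.

\bibitem{nesterov} Yu.~Nesterov. Complexity bounds for primal-dual methods
minimizing the model of objective function. \emph{Math.\ Program.},
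171:311--330, 2018.

\bibitem{os} F.~Ord\'o\~nez and N.~E. Stier-Moses. Wardrop equilibria with
risk-averse users. \emph{Transport.\ Sci.}, 44:63--86, 2010.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de
B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{sw} W.~Stromquist and D.~R. Woodall. Sets on which several measures
agree. \emph{J.\ Math.\ Anal.\ Appl.}, 108:241--248, 1985.

\end{thebibliography}

\appendix

\section{An Analysis of Coarse Signals}
\label{sec:app}

Both lower bounds use two parallel resources. For a signal with $n$ bins, let
$f(\theta)\in\{0,\frac12,1\}$ be the share of type $\theta$ that takes the
first resource. The difference $q_1-q_2$ has at most $2n-1$ affine pieces, so
$f$ has at most $4n-3$ discontinuities in $(0,1)$.

The first proposition shows that a changing population can make intervals
arbitrarily worse than histograms. It is a counterpart of the comparison between
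scalars and intervals in \cite[Appendix~A]{msy16}.

\begin{proposition}[The Price of Renewal]\label{prop:price}
For every $K\ge2$ and $A>0$, there are $K$ atomless profiles and two parallel
resources with $C^*\le2$, such that every signal with $n$ bins has social cost
at least $A$ under at least $K-4n+3$ of the profiles. With $A=7/3$, this holds
for $\beta=9$.
\end{proposition}

Suppose that the profile is drawn uniformly and independently in each period.
If $n=1$ or $n\le K/8$, then every scheme has expected cost at least $A/2$ in
every period, whether or not it is truthful. By Theorem~\ref{thm:bins}(c),
$4K+1$ bins bring the cost arbitrarily close to $C^*$.

\begin{proof}
Let $\eta_k$ be uniform on $(\frac{k-1}K,\frac kK)$. Let $c_1(z)=1+(4z)^p$ and
$c_2(z)=1+(4z/3)^p$. The flow $(\frac14,\frac34)$ costs $2$. The function $f$
is constant on all but at most $4n-3$ of the $K$ intervals. For the
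corresponding profiles, the first resource carries $0$, $\frac12$, or $1$. The
costs of these three flows are at least $7/3$ for $p=1$, and tend to infinity
with $p$.
\end{proof}

The second proposition shows that dials need
$\Omega(K\log(1/\eps)/\log\log(1/\eps))$ bins in the worst case.

\begin{proposition}[The Price of Fine Control]\label{prop:dial}
For all integers $K\ge2$ and $Q\ge1$, there are $K$ atomless profiles such that
every $\eps$-dial with $\eps\le(2500Q)^{-Q-1}$ needs at least
$\lfloor K/2\rfloor Q/16$ bins.
\end{proposition}

\begin{proof}
We build pairs of profiles that differ at $Q$ separate scales, and show that
each scale forces discontinuities of its own.

\textbf{(Step 1)}\\
Let $B=2500Q$, and take $\lfloor K/2\rfloor$ disjoint open intervals in
$[0,1]$. Let $U$ be any one of them. Divide $U$ into subintervals, one for each
node of the complete $B$-ary tree of height $Q$, arranged in preorder. Each
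subtree then occupies an interval. For $0\le d\le Q$, let $\nu_d$ spread mass
$B^{-d}$ uniformly over the subinterval of each node of depth $d$. The two
profiles on $U$ are
\[
  \nu_Q\qquad\text{and}\qquad\sum_{d<Q}\lambda_d\nu_d,\quad\text{where }
  \lambda_d\triangleq\frac{25^d}{\sum_{i<Q}25^i}\ge25^{d-Q}.
\]
If $K$ is odd, repeat one profile.

Let the second resource display $\psi_0$, and turn the dial of the first one
down. By (D1), this gives a finite, pointwise non-decreasing sequence of
functions $f$, which starts at $f\equiv0$ and ends at $f\equiv1$. Write
$\eta(f)$ for $\int f\,d\eta$. For $s\in[0,1]$, let $f_s$ be the first member
with $\eta_1(f_s)\ge s$. By (D2),
\begin{equation}\label{eq:track}
  \abs{\eta_k(f_s)-s}\le\eps\qquad\text{for all }k\text{ and }s.
\end{equation}
Let $J(s)$ count the discontinuities of $f_s$ in $U$. It suffices to prove
$\int_0^1J\ge Q/4$, since summing over the intervals $U$ then gives
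$4n\ge\lfloor K/2\rfloor Q/4$. We may hence assume $\int_0^1J\le Q$.

\textbf{(Step 2)}\\
Fix $d<Q$ and let $h\triangleq B^{-d}/4$. For $s\in[0,1-h]$, put
\[
  \Delta_i(s)\triangleq\nu_i(f_{s+h})-\nu_i(f_s)-h,
\]
and let $\norm{\cdot}_1$ denote the $L^1$ norm on $[0,1-h]$. By
\eqref{eq:track}, we have $\abs{\Delta_Q}\le2\eps$ and
$\abs{\sum_{i<Q}\lambda_i\Delta_i}\le2\eps$. We bound the terms with $i\ne d$.

For $i<d$, the function $s\mapsto\nu_i(f_s)$ is non-decreasing with values in
$[0,1]$, so $\norm{\Delta_i}_1\le2h$. For $i>d$, each subtree rooted at depth
$i$ has mass $B^{-i}$ under both $\nu_i$ and $\nu_Q$. The function $f_s$ is
constant inside all but at most $J(s)$ of these subtrees. Hence
$\abs{\nu_i(f_s)-\nu_Q(f_s)}\le J(s)B^{-i}$, and
$\norm{\Delta_i}_1\le2\eps+2QB^{-i}$. Altogether,
\begin{align*}
  \norm{\Delta_d}_1
  &\le\frac{4\eps}{\lambda_d}+2QB^{-d}\sum_{j\ge1}(25/B)^j
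     +2h\sum_{j\ge1}25^{-j}\\
  &\le\frac{16h}{B}+\frac{8Qh}{100Q-1}+\frac h{12}\le\frac h4.
\end{align*}

\textbf{(Step 3)}\\
Let $O_d$ be the set of $s$ for which $f_s$ has a discontinuity inside the
subinterval of some node of depth $d$. If $s\notin O_d$, then $\nu_d(f_s)$ is
an integer multiple of $B^{-d}/2=2h$. Thus $\abs{\Delta_d(s)}\ge h$ whenever
neither $s$ nor $s+h$ lies in $O_d$. By Step~2, such $s$ have measure at most
$\frac14$. Therefore $2\abs{O_d}\ge1-h-\frac14\ge\frac12$. Nodes of different
depths have disjoint subintervals, so
$\int_0^1J\ge\sum_{d<Q}\abs{O_d}\ge Q/4$.
\end{proof}

\end{document}
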